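# NEWTON-LIKE METHODS FOR SEMILINEAR ELLIPTIC EQUATIONS UNDER MILD DIFFERENTIABILITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study Newton's method near a nondegenerate, nonconstant solution of $-\Delta u=f(u)$ in a smooth bounded domain, when $f'$ is Hölder continuous with exponent $p\in[0,1)$. The value $p=0$ means that $f$ is merely locally Lipschitz. Abstract theory gives the order $1+p$. If the Dirichlet data vanish, or the solution has no critical point on the boundary, we prove that the R-order is at least $\min\{2,1+p+\gamma\}$, where $\gamma>0$ is determined by the critical points of the solution.

For a Morse solution in two or more dimensions the R-order is at least two, however rough the Lipschitz function $f$ may be. Examples show that the values of $\gamma$ found for the other solutions cannot be increased.

## INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with smooth boundary. We approximate a solution $u^*$ of

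$$-\Delta u=f(u)+g\ \text{ in }\Omega,\qquad u=\varphi\ \text{ on }\partial\Omega \tag{1}$$

by the iteration

$$-\Delta u_{n+1}-f'(u_{\ell_n})(u_{n+1}-u_n)=f(u_n)+g,\qquad u_{n+1}=\varphi\ \text{ on }\partial\Omega. \tag{2}$$

Here $\ell_0=0$ and $\ell_n\in\{\ell_{n-1},n\}$, so that a derivative may be reused. Newton's method is the choice $\ell_n=n$.

Rokne [13] and Argyros [1] developed a convergence theory for operators with a $p$-Hölder derivative, illustrated by a discretisation of $x''+x^{1+p}=0$. Argyros obtained the order $1+p$ for Newton's method, and $1+2p$ when each derivative is used twice. Are these the true orders for boundary value problems? We show that they are not. Near a nondegenerate solution, $p$ may be replaced by any $q\le1$ with $q<p+\gamma$, where $\gamma$ is as follows.

| Case | Main assumption | $\gamma$ |
|---|---|---|
| I | $d\ge2$ and $u^*$ is a Morse function | $1$ |
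| II | the critical points of $u^*$ have order at most $m$ | $\min\{1/2,\,2/m\}$ |
| III | $f$ is of power type and the zeros of $u^*$ have order at most $m$ | $2/m$ |

Cases II and III require that $g=0$, that $u^*$ is nonconstant, and that either $\varphi=0$ or $\nabla u^*\ne0$ on $\partial\Omega$. A finite $m$ then always exists. Theorem 2 shows that $1/2$ and $2/m$ are best possible whenever $p+\gamma\le 1$.

The results include all locally Lipschitz $f$, although Newton's method can fail to converge locally for a Lipschitz equation in one real unknown [11]. Convergence analyses for (1), such as [3], usually assume a smooth nonlinearity. The closest earlier results known to us are those of Ulbrich [15] and of Hintermüller and Ulbrich [10]. They obtain orders above one for semismooth superposition operators from an assumed bound on the measure of the set where the solution is near a kink. Here $f$ need not be semismooth, and no such bound is assumed.

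The gain comes from cancellation in $f'(u^*+e)-f'(u^*)$, which we extract by an integration by parts as in van der Corput's lemma. The treatment of critical points adapts the blow-up and covering technique of Han, Hardt and Lin [9] and the growth argument of Simon [14].

## 1 PRELIMINARIES

Throughout, $0\le p<1$, $g\in C(\overline\Omega)$, and $u^*\in C^2(\overline\Omega)$ solves (1). We write $\Omega(x,r)=\Omega\cap B(x,r)$ and $B_r=B(0,r)$. For $x\in\overline\Omega$ and small $r$, the set $\Omega(x,r)$ contains a ball of radius $r/4$.

DEFINITION 1: The function $f$ is assumed locally Lipschitz, and $f'$ denotes a Borel function equal almost everywhere to its derivative. We assume that on each bounded interval

$$|f'(s)-f'(t)|\le L|s-t|^p. \tag{3}$$

For $p=0$ this only says that $f'$ is locally bounded. We say that $f$ is *of power type* if also $f(0)=0$ and, for $s\neq0$ in each bounded interval,

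$$|f'(s)-f'(t)|\le L|s|^{p-1}|s-t|\quad\text{whenever }|s-t|\le|s|/2. \tag{4}$$

Examples are $|s|^ps$ and $s_+^{1+p}$. The solution $u^*$ is *nondegenerate* if $-\Delta v=f'(u^*)v$ has no nonzero solution in $H_0^1(\Omega)$.

DEFINITION 2: We distinguish three cases.

* **Case I.** $d\ge2$, and $D^2u^*$ is nonsingular at every critical point of $u^*$ in $\overline\Omega$. Put $m=2$ and $\gamma=1$.
* **Case II.** $g=0$, $u^*$ is nonconstant, and either $\varphi=0$ or $\nabla u^*\neq0$ on $\partial\Omega$.
* **Case III.** The assumptions of Case II hold and $f$ is of power type.

Let $t(x)=u^*(x)$ in Cases I and II, let $t(x)=0$ in Case III, and set

$$\omega(x,r)=\sup_{\Omega(x,r)}|u^*-t(x)|.$$

In Cases II and III, $m$ is the least positive integer such that

$$\limsup_{r\to0}r^{-m}\omega(x,r)>0\quad\text{for all }x\in\overline\Omega. \tag{5}$$

Put $\gamma=\min\{1/2,2/m\}$ in Case II and $\gamma=2/m$ in Case III. The existence of $m$ is verified after Proposition 1.

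DEFINITION 3: Let $X$ be the Banach space of those $v\in W_0^{1,1}(\Omega)$ for which

$$\|v\|=\|v\|_\infty+\sup_{x\in\overline\Omega,\ r>0}r^{1-d}\int_{\Omega(x,r)}|\nabla v|<\infty .$$

The *R-order* of a sequence $u_n\to u^*$ is $\liminf_n(-\log\|u_n-u^*\|_\infty)^{1/n}$.

Note that $\|v\|\le C\|v\|_{C^1}$ and $\|vw\|\le\|v\|\,\|w\|$. If $|\chi|\le1$, $|\nabla\chi|\le K/\rho$, and $\chi$ vanishes outside a ball of radius $\rho$, then

$$\|\chi v\|\le C_d(1+K)\|v\|. \tag{6}$$

Let $G$ be the inverse of $-\Delta$ with zero boundary values. It maps $L^\infty$ boundedly into $C^{1,\alpha}(\overline\Omega)$, and hence compactly into $X$. On $u^*+X$ define

$$F(u)=u-u^*-G[f(u)-f(u^*)],\qquad F'(u)v=v-G[f'(u)v].$$

For $p=0$ the symbol $F'(u)$ is just a notation. Iteration (2) becomes

$$u_{n+1}=u_n-F'(u_{\ell_n})^{-1}F(u_n).$$

We use the standard $W^{2,s}$ and Schauder estimates [7], and the following known results.

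LEMMA 1 ([2], [4]). *Let $w\in W^{2,2}_{\rm loc}$ satisfy $|\sum a_{ij}\partial_i\partial_jw|\le C(|w|+|\nabla w|)$ in a connected open set, where $(a_{ij})$ is Lipschitz and uniformly elliptic. If $w$ vanishes to infinite order at a point, then $w\equiv0$. If $|\Delta w|\le C|w|$ and $w\not\equiv 0$, then at each point $x_0$ we have $w(x_0+y)=Q(y)+o(|y|^k)$, where $Q\neq0$ is a homogeneous harmonic polynomial of some degree $k$.*

LEMMA 2 ([8], [12]). *(a) For $d\ge2$ the Green function satisfies*

$$|G(x,y)|\le C|x-y|^{2-d}\bigl(1+\bigl|\log|x-y|\bigr|\bigr),\qquad|\nabla_yG(x,y)|\le C|x-y|^{1-d}.$$

*(b) If $v\in W^{1,1}\cap L^\infty$, then $f(v)\in W^{1,1}$ and $\nabla f(v)=f'(v)\nabla v$ almost everywhere.*

## 2 MAIN CONVERGENCE RESULTS

In this section one of Cases I–III holds. We fix $q$ with

$$p<q\le1,\qquad \beta:=q-p<\gamma, \tag{7}$$

and write $D_e=f'(u^*+e)-f'(u^*)$. Constants may depend on $\Omega$, $f$, $u^*$ and $q$.

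We first describe $u^*$ at small scales. Given $x_j\in\overline\Omega$ and $r_j\to0$, put

$$\omega_j=\omega(x_j,r_j),\qquad \Omega_j=\frac{\Omega-x_j}{r_j},\qquad U_j(y)=\frac{u^*(x_j+r_jy)-t(x_j)}{\omega_j}.$$

PROPOSITION 1. *Let $m<\lambda<m+1$. Then $\omega(x,r)\ge cr^\lambda$ for $x\in\overline\Omega$ and $r\le1$. Moreover, every sequence $U_j$ as above has a subsequence for which*

$$\|U_j-P\|_{C^2(\Omega_j\cap B_R)}\to0\quad\text{for every }R,$$

*where $P\neq0$ is a polynomial of degree at most $m$ and $\Delta P$ is constant. In Cases I and II, $P(0)=0$. In Case I, $P$ has at most one critical point. In Case III, $P$ is harmonic.*

PROOF: *Step 1. Points where Taylor's formula suffices.* In Case I put $Y=\emptyset$. In the other cases put $Y=\overline\Omega$ if $\varphi=0$, and otherwise choose a compact $Y\subset\Omega$ outside which $|\nabla u^*|\ge c>0$. For $x\notin Y$ the quantity

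$$|u^*(x)-t(x)|+r|\nabla u^*(x)|+r^2|D^2u^*(x)|$$

is at least $cr^2$ in Case I, and at least $cr$ otherwise. The function $y\mapsto u^*(x+ry)-t(x)$ differs from its second Taylor polynomial by $o(r^2)$ in $C^2$ on bounded sets, uniformly in $x$. Hence $\omega(x,r)$ is comparable to the displayed quantity for small $r$.

Let $x_j\notin Y$ and $x_j\to x_0$. A subsequence of $U_j$ then converges to a nonzero polynomial $P$. It is affine if $x_0$ is not critical, and otherwise its Hessian is a multiple of $D^2u^*(x_0)$. This proves all the assertions for points outside $Y$.

*Step 2. Compactness.* Let $x_j\in Y$. On $\Omega_j\cap B_1$ we have $|U_j|\le1$ and $\Delta U_j=c_j+g_j$, where

$$c_j=-r_j^2f(t(x_j))/\omega_j,\qquad |g_j|\le Cr_j^2|U_j|,\qquad|\nabla g_j|\le Cr_j^2|\nabla U_j|.$$

In Case III, $c_j=0$. Testing the equation with a bump function in a ball of radius $1/4$ shows that $c_j$ is bounded. For large $j$, $U_j$ is constant on $\partial\Omega_j\cap B_1$, which may be empty. The $W^{2,s}$ and Schauder estimates therefore bound $U_j$ in $C^{2,\alpha}(\Omega_j\cap B_{3/4})$.

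Along a subsequence, $\overline\Omega_j$ tends to a set $H\ni0$, which is a closed half-space or $\mathbb R^d$, and $U_j$ tends to a function $P$ on $H\cap B_{3/4}$. Here $|P|\le1$, $\Delta P$ is constant, and $P$ is constant on $\partial H$. Consequently

$$|D^{m+1}P|\le C_1\quad\text{on }H\cap B_{1/2},\qquad C_1=C_1(d,m). \tag{8}$$

*Step 3. Propagation of a growth bound.* Let $M(\rho)$ and $M_0(\rho)$ be the suprema over $H\cap B_\rho$ of the moduli of $P$ and of its Taylor polynomial of degree $m$ at $0$. By (8), $|M(\rho)-M_0(\rho)|\le C\rho^{m+1}$ for $\rho\le 1/2$. Since $H$ contains a half-space through $0$, we have $M_0(\theta^2)\ge c\theta^mM_0(\theta)$.

Suppose that $M(\theta)\ge\theta^\lambda$, where $\theta=\theta(d,m,\lambda)$ is small. Then $M_0(\theta)\ge M(\theta)/2$, and

$$M(\theta^2)\ge\bigl(\tfrac c2\theta^m-C\theta^{2m+2-\lambda}\bigr)M(\theta)>\theta^\lambda M(\theta).$$

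Arguing by contradiction with Step 2, we obtain $r_1>0$ such that, for $x\in Y$ and $r\le r_1$,

$$\omega(x,\theta r)\ge\theta^\lambda\omega(x,r)\ \Longrightarrow\ \omega(x,\theta^2r)\ge\theta^\lambda\omega(x,\theta r). \tag{9}$$

*Step 4. Conclusion.* Let $x_0\in Y$. There is $\rho\le r_1$ with $\omega(x_0,\theta\rho)>\theta^\lambda\omega(x_0,\rho)$, for otherwise $\omega(x_0,r)=O(r^\lambda)$, contrary to (5). By continuity the same inequality holds at all points of $Y$ near $x_0$. By (9) it persists at the radii $\theta^k\rho$. Compactness of $Y$ gives $r_2>0$ such that

$$\omega(x,Rr)\le CR^\lambda\omega(x,r)\qquad(x\in Y,\ R\ge1,\ Rr\le r_2).$$

This yields $\omega(x,r)\ge cr^\lambda$. It also allows us to apply Step 2 on every ball $B_R$. The limit $P$ is then defined on all of $H$, with $\sup_{H\cap B_1}|P|=1$ and $|P|\le CR^\lambda$ on $H\cap B_R$. Rescaling (8) gives $|D^{m+1}P|\le CR^{\lambda-m-1}$ on $H\cap B_{R/2}$. Letting $R\to\infty$ shows that $P$ is a polynomial of degree at most $m$. ∎

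We can now verify that $m$ exists in Cases II and III. Points outside $Y$ satisfy the inequality in (5) with $m=1$, so let $x_0\in Y$.

* If $u^*(x_0)\ne t(x_0)$, the inequality is trivial.
* If $u^*(x_0)=t(x_0)$ and $f(t(x_0))\neq0$, then $\Delta u^*(x_0)\ne0$ and it holds with $m=2$.
* Otherwise $w=u^*-t(x_0)$ satisfies $|\Delta w|\le C|w|$, and it holds for some $m$ by Lemma 1. At a boundary point, first reflect $w$ oddly in normal coordinates, which gives Lipschitz leading coefficients.

Steps 2–4, applied at $x_0$ with this $m$, show that the inequality holds with $m+1$ at all nearby points of $Y$. Compactness gives a common value.

The next result exhibits the cancellation away from critical points.

PROPOSITION 2. *Let $x\in\overline\Omega$, $r>0$, $\omega=\omega(x,r)$, and let $V$ be an open ball. Assume that on $V\cap\Omega$ either*

*(a) $|u^*-u^*(x)|\le K\omega$, $|D^2u^*|\le K\omega/r^2$ and $\partial_\xi u^*\ge\omega/(Kr)$ for a fixed unit vector $\xi$; or*

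*(b) $|u^*|\ge\omega/K$, and Case III holds.*

*Let $e,\psi\in X$ with $\|e\|\le1$. Assume that $\psi$ vanishes outside $B(x,r)$ and outside a compact subset of $V$. Then*

$$\Bigl|\int_\Omega D_e\psi\Bigr|\le C_K\,r^d\omega^{-\beta}\|e\|^q\|\psi\|.$$

PROOF: Put $\varepsilon=\|e\|$ and take $K\ge1$. If $\varepsilon\ge\omega/(2K)$, then $|D_e|\le L\varepsilon^p\le C_K\omega^{-\beta}\varepsilon^q$ by (3). So let $\varepsilon<\omega/(2K)$. Since $q\le1$, it suffices to obtain the bound $C_Kr^d\omega^{p-1}\varepsilon\|\psi\|$. Under (b) this follows from (4).

Under (a), put $\tilde f(s)=f(s)-f'(u^*(x))s$. By (3), $|\tilde f'(s)|\le C_K\omega^p$ for all $s$ between the values of $u^*$ and $u^*+e$ on $V\cap\Omega$. Hence $w=\tilde f(u^*+e)-\tilde f(u^*)$ satisfies $|w|\le C_K\omega^p\varepsilon$ there. Lemma 2(b) gives

$$D_e\,\partial_\xi u^*=\partial_\xi w-\tilde f'(u^*+e)\,\partial_\xi e .$$

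Multiply by $\psi/\partial_\xi u^*$, which is bounded and belongs to $W_0^{1,1}(\Omega)$, and integrate by parts:

$$\int D_e\psi=-\int w\,\partial_\xi\Bigl(\frac{\psi}{\partial_\xi u^*}\Bigr)-\int\tilde f'(u^*+e)\,\frac{\psi\,\partial_\xi e}{\partial_\xi u^*}.$$

By (a) and the definition of the norm,

$$\int\Bigl|\partial_\xi\Bigl(\frac{\psi}{\partial_\xi u^*}\Bigr)\Bigr|\le \frac{C_Kr^d\|\psi\|}\omega,\qquad\int\Bigl|\frac{\psi\,\partial_\xi e}{\partial_\xi u^*}\Bigr|\le\frac{C_Kr^d\varepsilon\|\psi\|}\omega .$$

The bound follows. ∎

We now show that the same estimate holds on all small balls, including those containing critical points.

PROPOSITION 3. *There are $r_0,C>0$ such that*

$$\Bigl|\int_\Omega D_e\psi\Bigr|\le Cr^d\omega(x,r)^{-\beta}\|e\|^q\|\psi\|$$

*whenever $x\in\overline\Omega$, $r\le r_0$, $e,\psi\in X$, $\|e\|\le1$, and $\psi$ vanishes outside $B(x,r)$.*

PROOF: For $0<\varepsilon\le1$ let $S(x,r,\varepsilon)$ be the supremum of

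$$\frac{|\int D_e\psi|}{r^d\omega(x,r)^{-\beta}\varepsilon^q}$$

over $\|e\|\le\varepsilon$ and over $\|\psi\|\le1$ with $\psi=0$ outside $B(x,r)$. Let $\bar S(r,\varepsilon)$ be the supremum of $S(x,r',\varepsilon)$ over $x\in\overline\Omega$ and $r'\le r$. By (3), $\bar S(r,\varepsilon)\le C\varepsilon^{-\beta}<\infty$. It is enough to find $r_0$ and $C_0$, independent of $\varepsilon$, with

$$S(x,r,\varepsilon)\le C_0+\tfrac12\bar S(r,\varepsilon)\qquad(x\in\overline\Omega,\ r\le r_0),$$

since then $\bar S(r_0,\varepsilon)\le2C_0$. If there are no such constants, there are $x_j$, $r_j\to0$ and $\varepsilon_j$ with

$$S(x_j,r_j,\varepsilon_j)>j+\tfrac12\bar S_j,\qquad\bar S_j=\bar S(r_j,\varepsilon_j). \tag{10}$$

Pass to a subsequence with a limit $P$ as in Proposition 1.

*Step 1. The exceptional set.* Let $Z$ be the set of critical points of $P$ in $\overline B_1$. In Case III keep only those at which $P=0$. If $Z$ is empty, go to Step 3 with $\zeta_0=1$. Otherwise $P$ is nonconstant. We claim that for some $k$ and $c_P>0$,

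$$\dim Z<d-k\beta,\qquad \operatorname{osc}_BP\ge c_P\rho^k\ \text{ for every ball }B\text{ of radius }\rho\le1, \tag{11}$$

where $\dim$ denotes Hausdorff dimension. The second inequality holds whenever $k\ge\deg P$.

* In Case I take $k=2$. Then $Z$ is a point, and $2\beta<2\le d$.
* If $P$ is harmonic in Case II or III, take $k=m$. Let $y\in Z$, and let $l\ge2$ be the least positive order of a derivative of $P$ that does not vanish at $y$. Some derivative $Q$ of $P$ of order $l-2$ has $\nabla Q(y)=0$ and $D^2Q(y)\ne0$. This Hessian has trace zero, hence rank at least two. So $Z$ lies in countably many manifolds of dimension $d-2$, while $m\beta<2$.
* If $\Delta P\neq0$ in Case II, take $k=2$. The Hessian of $P$ never vanishes, so $\dim Z\le d-1$, while $2\beta<1$. The mean of $P$ over $\partial B$ differs from its value at the centre by $\rho^2\Delta P/(2d)$, which gives the second inequality.

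*Step 2. The part near $Z$.* Let $\eta>0$. By (11), finitely many open balls $B(y_i,\rho_i)$ with $y_i\in Z$ cover $Z$ and satisfy

$$\tfrac18\ge\rho_1\ge\rho_2\ge\cdots,\qquad\sum_i\rho_i^{d-k\beta}<\eta.$$

Let $\chi_i$ take values in $[0,1]$, equal $1$ on $B(y_i,\rho_i)$, vanish outside $B(y_i,2\rho_i)$, and have Lipschitz constant $1/\rho_i$. Put

$$\zeta_i=\max_{l\le i}\chi_l-\max_{l<i}\chi_l,\qquad\zeta_0=1-\sum_{i\ge1}\zeta_i,$$

an empty maximum being zero. For $i\ge1$, the function $\zeta_i$ vanishes outside $B(y_i,2\rho_i)$ and has Lipschitz constant at most $2/\rho_i$.

Take $e$ and $\psi$ as in the definition of $S(x_j,r_j,\varepsilon_j)$, and put $\psi_i(z)=\zeta_i((z-x_j)/r_j)\psi(z)$. For $i\ge1$, (6) gives $\|\psi_i\|\le C_d$. Also $\psi_i$ is either zero or vanishes outside a ball $B(x',4\rho_ir_j)$ with $x'\in\Omega\cap B(x_j,r_j)$.

For large $j$, the set $\Omega(x',4\rho_ir_j)$ contains a ball of radius $\rho_ir_j$. By (11) and the convergence of $U_j$ to $P$,

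$$\omega(x',4\rho_ir_j)\ge\tfrac14c_P\rho_i^k\,\omega_j .$$

The definition of $\bar S_j$ now gives

$$\sum_{i\ge1}\Bigl|\int D_e\psi_i\Bigr|\le C_P\,\eta\,\bar S_j\,r_j^d\omega_j^{-\beta}\varepsilon_j^q, \tag{12}$$

where $C_P$ does not depend on the covering. Fix $\eta$ with $C_P\eta\le1/2$.

*Step 3. The remaining part.* The intersection of $\overline B_1$ with the support of $\zeta_0$ is compact and disjoint from $Z$. Cover it by finitely many balls in $B_2$, on the closure of each of which either $\partial_\xi P>0$ for some $\xi$ or, in Case III, $P\ne0$. Split $\psi_0$ by a fixed smooth partition of unity subordinate to these balls, rescaled as above.

Since $U_j\to P$ in $C^2$, Proposition 2 applies to each piece for large $j$, with $K$ independent of $j$. Thus

$$\Bigl|\int D_e\psi_0\Bigr|\le C'r_j^d\omega_j^{-\beta}\varepsilon_j^q,$$

with $C'$ independent of $j$. Together with (12), this gives $S(x_j,r_j,\varepsilon_j)\le C'+\frac12\bar S_j$, contradicting (10). ∎

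PROPOSITION 4. *Let $\sigma>0$ and $\Theta\in L^\infty(\Omega)$. Assume that*

$$\Bigl|\int\Theta\psi\Bigr|\le Kr^{d-2+\sigma}\|\psi\| \tag{13}$$

*whenever $x\in\overline\Omega$, $r\le r_0$, and $\psi\in X$ vanishes outside $B(x,r)$. Then $\|G\Theta\|\le CK$, with $C$ depending only on $\Omega$, $r_0$ and $\sigma$.*

PROOF: A finite partition of unity extends (13) to all $r\le2\operatorname{diam}\Omega$, at the cost of a constant. Put $w=G\Theta\in C^1(\overline\Omega)$.

If $d=1$, the functions $G(x,\cdot)$ are bounded in $X$, so $\|w\|_\infty\le CK$. If $d\ge2$, split $G(x,\cdot)$ by a dyadic partition of unity into pieces supported where $|x-y|$ is comparable to $2^{-i}$. By Lemma 2(a), the $i$th piece has norm at most $C(1+|i|)2^{i(d-2)}$. Summing (13) gives

$$|w(x)|\le CK\sum_{i\ge -C}(1+|i|)2^{-i\sigma}\le CK.$$

Let $r\le\operatorname{diam}\Omega$. Choose a cutoff $\chi$ equal to $1$ on $B(x,r)$ and supported in $B(x,2r)$, with $|\nabla\chi|\le 2/r$. Testing $-\Delta w=\Theta$ with $\chi^2w$ and using (6) and (13), we get

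$$\int\chi^2|\nabla w|^2\le2\Bigl|\int\Theta\chi^2w\Bigr|+4\int w^2|\nabla\chi|^2\le Cr^{d-2}(K\|w\|+K^2).$$

The Cauchy–Schwarz inequality gives $\|w\|^2\le C(K\|w\|+K^2)$. Since $\|w\|$ is finite, $\|w\|\le CK$. ∎

We come to the principal result.

THEOREM 1. *Assume that $f$ satisfies (3), that one of Cases I–III holds, and that $q$ satisfies (7). Then for $e\in X$ with $\|e\|\le1$,*

$$\|F'(u^*+e)-F'(u^*)\|_{X\to X}\le C\|e\|^q,\qquad\|F(u^*+e)-F'(u^*)e\|\le C\|e\|^{1+q}. \tag{14}$$

*If $u^*$ is nondegenerate, there is $\delta>0$ such that the following hold whenever $u_0\in u^*+X$ and $\|u_0-u^*\|<\delta$.*

*(1) Iteration (2) is well defined and converges to $u^*$, and*

$$\|u_{n+1}-u^*\|\le C\|u_{\ell_n}-u^*\|^q\,\|u_n-u^*\|. \tag{15}$$

*(2) Newton's method has R-order at least $\min\{2,1+p+\gamma\}$.*

*(3) If $p+\gamma>1$, Newton's method converges Q-quadratically in $X$.*

PROOF: Since $\beta<\gamma\le2/m$, we can choose $\lambda\in(m,m+1)$ with $\sigma=2-\lambda\beta>0$. Let $v\in X$. Apply Proposition 3 to the product $v\psi$, and use $\omega(x,r)\ge cr^\lambda$. This shows that $\Theta=D_ev$ satisfies (13) with $K=C\|e\|^q\|v\|$. Proposition 4 gives the first estimate in (14).

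Pointwise we have

$$f(u^*+e)-f(u^*)-f'(u^*)e=\int_0^1D_{se}\,e\,ds.$$

By Fubini's theorem this function satisfies (13) with $K=C\|e\|^{1+q}$, which gives the second estimate.

The operator $F'(u^*)$ is a compact perturbation of the identity on $X$. It is injective by nondegeneracy, and hence invertible. By (14), $F'(u)^{-1}$ exists and is uniformly bounded for $u$ near $u^*$. With $e_n=u_n-u^*$,

$$F'(u_{\ell_n})e_{n+1}=[F'(u_{\ell_n})-F'(u^*)]e_n-[F(u_n)-F'(u^*)e_n].$$

Hence $\|e_{n+1}\|\le C(\|e_{\ell_n}\|^q+\|e_n\|^q)\|e_n\|$. For small $\delta$, induction shows that the errors are at least halved at every step, and (15) follows.

A convergent Newton sequence eventually satisfies (15) for each $q$ allowed by (7). This proves (2). Taking $q=1$ proves (3). ∎

The following theorem shows that both $1/2$ and $2/m$ occur as the exact gain. For $p=0$ we take the derivative of $s_+$ to be $0$ at $s=0$.

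THEOREM 2. *Let $g=0$ and consider either of the following problems.*

*(a) $\Omega$ is an interval or a spherical shell, $\varphi=0$, $-\Delta u^*=1$, $\tau=\max u^*$, and $f(s)=1-(s-\tau)_+^{1+p}$. This falls under Case II with $\gamma=1/2$.*

*(b) $f(s)=-\kappa s_+^{1+p}$ with $\kappa>0$, and $u^*$ is any solution with $\nabla u^*\neq0$ on $\partial\Omega$. This falls under Case III with $\gamma=2/m$.*

*Assume that $p+\gamma\le1$. Then every Newton sequence with $\|u_0-u^*\|$ sufficiently small and $u_1\ne u^*$ has R-order exactly $1+p+\gamma$. The condition $u_1\ne u^*$ holds whenever $u_0>u^*$ in $\Omega$.*

PROOF: Since $f'\le0$, the solution is nondegenerate, and Theorem 1 gives the lower bound for the R-order. To prove the upper bound, put $\kappa=1$ in (a) and $\tau=0$ in (b). The errors satisfy

$$(-\Delta-f'(u_n))e_{n+1}=\Theta_n:=f(u_n)-f(u^*)-f'(u_n)e_n .$$

Concavity gives $\Theta_n\ge0$, so $e_{n+1}\ge0$. If $e_1\ne0$, then $e_1>0$ in $\Omega$ by the strong maximum principle. Choose $M\ge\sup_n\|f'(u_n)\|_\infty$, and let $G_M$ be the Dirichlet Green operator of $-\Delta+M$. Then $e_{n+1}\ge G_M\Theta_n$.

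Consider a point where $s=\tau-u^*\in[\mu/4,\mu/2]$ and $e_n\ge\mu$. With $w=e_n-s\ge\mu/2$, we have there

$$\Theta_n=\kappa\bigl[(1+p)w^p(w+s)-w^{1+p}\bigr]\ge\kappa w^ps\ge\kappa\mu^{1+p}/8. \tag{16}$$

For small $\mu$ we construct compact sets $N_\mu\subset\Omega$, increasing with $\mu$, and nonnull sets $A_\mu\subset N_\mu$ such that

$$\mu/4\le\tau-u^*\le\mu/2\ \text{ on }A_\mu,\qquad G_M\mathbf 1_{A_\mu}\ge c\mu^\gamma\ \text{ on }N_\mu. \tag{17}$$

In (a), take $N_\mu=\{\tau-u^*\le\mu\}$ and $A_\mu=\{\mu/4\le\tau-u^*\le\mu/2\}$. The maximum of $u^*$ is attained on a sphere, or at a point if $d=1$, and the second normal derivative there is $-1$. So $|A_\mu|\ge c\mu^{1/2}$. The kernel of $G_M$ has a positive lower bound on compact subsets of $\Omega\times\Omega$, and (17) follows.

In (b), we have $m\ge2$, so $d\ge2$ and $u^*$ has an interior zero $x_0$ of order $m$. By Lemma 1, $u^*(x_0+y)=Q(y)+o(|y|^m)$, with $Q\neq0$ homogeneous and harmonic of degree $m$. Choose a ball $A$ on which $-0.45<Q<-0.3$, and $R$ with $A\subset B_R$. Take

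$$A_\mu=x_0+\mu^{1/m}A,\qquad N_\mu=x_0+\mu^{1/m}\overline B_R .$$

Near $x_0$ the kernel of $G_M$ is at least $c|x-y|^{2-d}$, and again (17) follows.

By (16) and (17), if $e_n\ge\mu$ on $N_\mu$, then $e_{n+1}\ge\mu':=c\mu^{1+p+\gamma}$ on $N_\mu\supset N_{\mu'}$, where we take $c\le 1$. This applies to $n=1$ for some small $\mu$, and also to $n=0$ if $u_0>u^*$. Induction gives

$$\|e_n\|_\infty\ge\exp\bigl(-C(1+p+\gamma)^n\bigr),$$

which is the required upper bound for the R-order. ∎

Example 1 below realises every $m\ge2$ in (b). We do not claim that the order is exactly $1+p+\gamma$ for every $f$, nor that (14) holds at the endpoint $q=p+\gamma$.

## 3 ERROR ANALYSIS AND APPLICATIONS

The improved order survives Galerkin discretisation, with exact integration, down to the discretisation error. Let $\varphi=0$, let $W\subset X\cap H_0^1$ be finite dimensional, and let $\Pi$ be the $H_0^1$-orthogonal projection onto $W$. Newton's method for the Galerkin equations is

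$$z_{n+1}=\Pi G\bigl[f(z_n)+g+f'(z_n)(z_{n+1}-z_n)\bigr]. \tag{18}$$

Put $\eta=\|(I-\Pi)G\|_{L^\infty\to X}$. For piecewise linear elements of maximal length $h$ on an interval, $\Pi$ is nodal interpolation and $\eta\le Ch$.

PROPOSITION 5. *Let the hypotheses of Theorem 1 hold, with $u^*$ nondegenerate and $\varphi=0$. There are $\delta,\eta_0,C>0$, independent of $W$, such that if $\eta\le\eta_0$ and $\|z_0-u^*\|\le\delta$, then (18) is well defined and*

$$\|z_{n+1}-u^*\|\le C\bigl(\|z_n-u^*\|^{1+q}+\eta\bigr).$$

PROOF: Put $e_n=z_n-u^*$ and $\Theta_n=f(z_n)-f(u^*)-f'(z_n)e_n$. Since $u^*=G[f(u^*)+g]$, equation (18) is equivalent to

$$e_{n+1}-\Pi G[f'(z_n)e_{n+1}]=G\Theta_n-(I-\Pi)G[\Theta_n+f(u^*)+g].$$

By (14), the operator on the left is within $C(\|e_n\|^q+\eta)$ of $F'(u^*)$, so it has a uniformly bounded inverse. Again by (14), the right side has norm at most $C(\|e_n\|^{1+q}+\eta)$. Choosing first $\delta$ and then $\eta_0$ small keeps all the errors at most $\delta$. ∎

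If each derivative in (2) is used $k$ times, (15) gives

$$\|u_{k(n+1)}-u^*\|\le C^k\|u_{kn}-u^*\|^{1+kq}. \tag{19}$$

Thus the orders $1+p$ and $1+2p$ of [1] become $1+q$ and $1+2q$.

EXAMPLE 1: Let $m\ge2$. For continuous functions on the closed unit disc in $\mathbb C$, put $N(v)=\sup_{z\ne0}|v(z)|/|z|^m$. When $N(v)<\infty$, define

$$Tv(z)=\frac1{2\pi}\int_{|\zeta|<1}\operatorname{Re}\Bigl[\log\Bigl(1-\frac z\zeta\Bigr)+\sum_{k=1}^m\frac{z^k}{k\zeta^k}\Bigr]v(\zeta)\,dA(\zeta).$$

Then $\Delta Tv=v$ and $Tv(0)=0$. The $z$-derivative of the bracket is $(z/\zeta)^m/(z-\zeta)$. Hence $|\nabla Tv|\le N(v)|z|^m$ and $N(Tv)\le N(v)$.

The map $u\mapsto\operatorname{Re}z^m+\frac18T(u_+^{1+p})$ is therefore a contraction of $\{N(u)\le2\}$ into itself. Its fixed point satisfies

$$\Delta u^*=\tfrac18(u^*)_+^{1+p},\qquad|\nabla(u^*-\operatorname{Re}z^m)|\le\tfrac12|z|^m .$$

Its only critical point is the origin, a zero of order $m$. Restrict $u^*$ to $|z|<1/2$. If $p+2/m\le1$, Theorem 2(b) gives the exact R-order $1+p+2/m$. For $m\ge4$ this also shows that $2/m$ cannot be increased in Case II.

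EXAMPLE 2: Let $u^*>0$ be a nondegenerate solution with $g=0$ and $\varphi=0$, and suppose $f>0$ on $(0,\infty)$. By Hopf's lemma there are no critical points on the boundary, and $\Delta u^*<0$ at the interior ones. So Case II holds with $m=2$, and Newton's method has R-order at least

$$\min\{2,\tfrac32+p\}.$$

In particular, the R-order is at least $3/2$ for every such locally Lipschitz $f$.

If $\Omega$ is a ball and $d\ge2$, then $u^*$ is radial with negative radial derivative away from the centre [6]. At the centre its Hessian is $-f(\max u^*)I/d$. Case I applies, so the R-order is at least two, and convergence is Q-quadratic for every $p>0$.

EXAMPLE 3: Consider the Lane–Emden problem

$$-\Delta u=|u|^pu\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad0<p<1.$$

At any nonzero nondegenerate solution, Case III gives R-order at least $\min\{2,1+p+2/m\}$. Convergence is Q-quadratic if $m<2/(1-p)$. This covers all positive solutions, for which $m=1$, and all sign-changing solutions whose zeros in $\overline\Omega$ have order at most two.

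On $\Omega=(0,1)$ this is the differential equation of [1] and [13], extended to sign-changing functions. Every nonzero solution $x(t)$ has simple zeros. It is also nondegenerate: the function $x+\frac p2tx'$ solves the linearised equation and vanishes at $0$ but not at $1$. Hence $q=1$ is allowed, and (19) gives order two for Newton's method and three for the two-step method.

The efficiency used in [1] is the logarithm of the order divided by the number of evaluations. For $p=1/2$, the values $\frac12\ln\frac32\approx0.203$ and $\frac13\ln2\approx0.231$ obtained there can thus be replaced, for the differential equation, by $\frac12\ln2\approx0.347$ and $\frac13\ln3\approx0.366$.
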